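# Regularized LQR Colors the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized linear quadratic regulator (LQR) adds a convex penalty on the feedback gain in order to obtain a structured policy. We ask which structure the optimal policy has when the plant is an undirected network. For an elastic-net penalty with a small lasso share and a large weight $\lambda$, the answer is an optimal vertex coloring. The optimal policy asymptotically cancels one direction of every link and leaves a cascade with exactly $\chi$ layers, where $\chi$ is the chromatic number. Its LQR cost is $\Theta(\lambda^{\chi/(\chi+1)})$. Our bound on the lasso share is sharp up to a constant factor. For any positive share, every acyclic orientation of the network carries a local minimizer, and its longest path determines the cost exponent. For the lasso on positive systems the optimal exponent is $1-1/(2\chi)$, and an almost complete coloring appears at weights independent of the network size.

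## 1. Introduction

Without a penalty, LQR is a well-behaved policy optimization problem: its only stationary point is the Riccati gain (Fazel et al., 2018). That gain is usually dense. Park et al. (2020) therefore add a convex regularizer and minimize the sum by a proximal gradient method, Structured Policy Iteration (S-PI). They test it on a chain of identical unstable nodes and plot how LQR cost is traded for structure as the weight grows. They leave open whether the regularized problem has a single stationary point.

Their chain is one instance of a plant built from a graph. This suggests a question that we have not found in the literature: *which property of the graph governs the trade-off, and what does the optimal policy look like at its far end?* The plant is symmetric and fully actuated, so one might expect the answer to depend on eigenvalues. That is true for a ridge penalty. Once a small lasso term is added, the governing quantity is the chromatic number.

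**Summary of contributions.**

- We show that the LQR cost, as a function of the elastic-net budget, has a pole of order exactly $\chi$. Every optimal policy with large weight encodes an optimal coloring (in Section 2.3).
- We find a local minimizer for each acyclic orientation and determine its cost exponent. The chain of Park et al. has at least $2^{n-1}$ of them (in Section 2.4).
- We determine the order of the pole for the ridge penalty and for the lasso on positive systems. We also show that our restriction on the lasso share is needed (in Section 3).
- We show that S-PI started from the Riccati gain can miss the optimum by a factor approaching two (in Section 4).

### 1.1 Preliminary and background

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The letter $G$ denotes both a simple graph with $n$ vertices and $m\ge1$ edges, and its adjacency matrix. Its chromatic number is $\chi$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem data, but not on $\lambda$, $\varepsilon$ or the choice of minimizer.

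**Fully actuated LQR.** Let $x_{t+1}=Ax_t+u_t$ and $u_t=Kx_t$. Fix cost matrices $Q,R\succ0$ and $\Sigma_0=\mathbf E[x_0x_0^T]\succ0$. With $M=A+K$, the cost is
$$f(K)=\sum_{t\ge0}\operatorname{Tr}\big(\Sigma_0(M^t)^T(Q+K^TRK)M^t\big).$$
We call $K$ *stable* if $M$ has spectral radius $\rho(M)<1$. The function $f$ is lower semicontinuous, and it is finite exactly at stable gains. Put $g(M)=\sum_{t\ge0}\|M^t\|_F^2$. Then
$$\sigma_{\min}(Q)\,\sigma_{\min}(\Sigma_0)\,g(M)\le f(K)\le\|\Sigma_0\|\,\|Q+K^TRK\|\,g(M).\tag{1}$$

**Orientations and colorings.** An *orientation* of $G$ is a $0/1$ matrix $N$ with $N+N^T=G$. Its *height* $h(N)$ is the least $k$ with $N^k=0$. The height is infinite if $N$ has a directed cycle. Otherwise it is the number of vertices on a longest directed path.

If $N$ is acyclic, label each vertex by the length of the longest directed path starting there. These labels form a proper coloring with $h(N)$ colors, whose classes we call *layers*. Conversely, given a coloring, one can direct every edge toward the smaller color. Hence
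$$\min_N h(N)=\chi.\tag{2}$$
This is the acyclic case of the Gallai–Hasse–Roy–Vitaver theorem (see Gallai, 1968).

### 1.2 Related work

**LQR with a structured gain.** Lin et al. (2013) developed penalty methods for sparse feedback in continuous time, and Park et al. (2020) treated discrete time. Hard constraints on the gain are known to cause difficulties. Stabilization with bounded gains is NP-hard (Blondel and Tsitsiklis, 1997), and a sparsity pattern can split the stable gains into exponentially many components (Feng and Lavaei, 2019). In Section 2 the gain is unconstrained, the penalty is strongly convex, and we describe the global minimizers themselves.

**Nearest stable matrices.** As $\lambda\to\infty$, our problem degenerates to a nearest stable matrix problem. The closest earlier work is that of Guglielmi and Protasov (2018). For nonnegative matrices, they exhibit at least $2^n$ local minima, as well as a symmetric $2\times2$ matrix whose nearest stable matrices are triangular. Cvetković and Protasov (2019) connect such problems with maximal acyclic subgraphs. Noferini and Poloni (2020) work in a Schur basis, as we do in Appendix A.3.

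In our setting the limit problem cannot detect $\chi$, because all acyclic orientations tie. The chromatic number enters through the LQR cost, which breaks the tie.

**Jordan blocks and directed networks.** Optimizing stability tends to produce Jordan blocks (Burke et al., 2001), and Jordan structure also enters the asymptotics of optimal stabilization prefactors (Quan and Wang, 2026). Lemma 3 uses the known idea that a stable perturbation can split a multiple eigenvalue along the stability boundary at a square-root rate (Burke and Overton, 1992). Directed networks appear as optimizers of synchronization and stability in Nishikawa and Motter (2006) and Montanari et al. (2026). Some oscillator networks are designed to color graphs (Crnkić et al., 2019), with the number of colors built into the coupling. Our objective contains no such parameter.

## 2. Optimal Structured Policy on a Network

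### 2.1 Problem statement: regularized LQR on a graph

For $a,b,\alpha>0$, consider
$$A=(1+a)I+bG,\qquad r(K)=\|K\|_F^2+\alpha\|K\|_1,\qquad F_\lambda(K)=f(K)+\lambda r(K).\tag{3}$$
The system of Park et al. is the path with $a=b=0.1$, and the elastic net is among the regularizers they list. We minimize over all $K\in\mathbb R^{n\times n}$. The minimum $F_\lambda^\star$ is attained, and $K_\lambda$ denotes any minimizer.

Each orientation $N$ defines a gain
$$K_N=-aI-bN^T,\qquad A+K_N=I+bN.$$
None of these gains is stable. All of them have the same penalty,
$$r_0=na^2+mb^2+\alpha(na+mb).$$
Conversely, any gain $K$ can be rounded to an orientation $N(K)$. On each edge set $N(K)_{ij}=1$ if $K_{ij}>K_{ji}$, and break ties by index.

Define the *excess penalty* and the *trade-off curve* by
$$e(K)=r(K)-r_0,\qquad \varphi(\varepsilon)=\inf\{f(K):e(K)\le\varepsilon\}.$$
We say that the trade-off has a **pole of order $k$** if $e(K)>0$ for every stable $K$ and, for some $C\ge1$,
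$$C^{-1}\varepsilon^{-k}\le\varphi(\varepsilon)\le C\varepsilon^{-k}\qquad(0<\varepsilon\le1/C).$$
The next lemma applies to every penalty in this paper.

**Lemma 1.** *If the trade-off has a pole of order $k$ with constant $C$, then for $\lambda\ge C^{k+1}$,*
$$C^{-1}\lambda^{k/(k+1)}\le F_\lambda^\star-\lambda r_0\le(C+1)\lambda^{k/(k+1)}.$$
*Moreover, $e(K_\lambda)=O(\lambda^{-1/(k+1)})$ and $f(K_\lambda)=\Theta(\lambda^{k/(k+1)})$ as $\lambda\to\infty$.*

### 2.2 The cost of stabilizing a cascade

We first give a lower bound that holds for every stable matrix.

**Lemma 2.** *Let $\rho(I+X)<1$ and $\tau=-\operatorname{Tr}X$. Then $\tau>0$, and for every integer $k\ge1$,*
$$g(I+X)\ge\frac{\|X^{k-1}\|^2}{(2\tau)^k}.$$

Adding damping $\delta$ to a cascade with $k$ layers gives a cost of order $\delta^{-(2k-1)}$, far above this bound. The order in Lemma 2 is attained by also adding weak negative feedback between consecutive layers. The cascade then oscillates at frequencies of order $\sqrt\delta$.

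**Lemma 3.** *Let $Y^k=0$, $y=\|Y\|_F$ and $c=1+y+2y^2$. There is a matrix $Z$ with $\|Z\|_F\le y+c\sqrt n$ such that*
$$g(I+Y-\delta Z)\le n\delta^{-k}\qquad\text{for all }0<\delta\le1/(2c).$$

### 2.3 Analysis of the global minimizers

From now on, write $X=A+K-I$ and $\tau=-\operatorname{Tr}X$. Note that $X-bN=K-K_N$. Let
$$\mathcal U=\{K\text{ stable}:\ \tau\le\min(a,b),\ \ |K_{ij}|\le3b/2\text{ for all }i\ne j\}.$$
On this set, the excess penalty controls both the trace and the distance to an orientation.

**Lemma 4.** *For any $a,b,\alpha>0$ and $K\in\mathcal U$,*
$$a\tau\le e(K),\qquad\|K-K_{N(K)}\|_F^2\le\gamma\,e(K),\qquad\text{where }\gamma=\max(2,9b/\alpha).$$

Together with Lemmas 2 and 3, this gives matching bounds in terms of height.

**Proposition 1.** *For any $a,b,\alpha>0$ and integer $k\ge2$, there is $C_k\ge1$ such that the following hold for $0<\varepsilon\le1/C_k$.*

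1. *If $h(N)\le k$, some $K$ satisfies $\|K-K_N\|_F\le\varepsilon$, $e(K)\le\varepsilon$ and $f(K)\le C_k\varepsilon^{-k}$.*
2. *If $K\in\mathcal U$, $e(K)\le\varepsilon$ and $h(N(K))\ge k$, then $f(K)\ge\varepsilon^{-k}/C_k$.*

*For fixed $a,b,k$ and fixed positive bounds on the spectra of $Q,R,\Sigma_0$, the constant $C_k$ is at most polynomial in $n$, $\alpha$ and $1/\alpha$.*

To pass from $\mathcal U$ to all gains, we need two conditions.

**Assumption A.** $\ 2aI+bG\succeq0\ $ and $\ 0<\alpha\le b/(10m)$.

When $a=b$, the first condition says that $G$ has no eigenvalue below $-2$. It then holds for all line graphs, including paths, cycles and complete graphs. For an arbitrary graph it holds once $a/b$ is at least half the maximum degree.

**Lemma 5.** *Under Assumption A, every stable $K$ with $e(K)\le\alpha b/20$ lies in $\mathcal U$.*

**Theorem 1.** *Under Assumption A, for any $Q,R,\Sigma_0\succ0$, the trade-off has a pole of order $\chi$. In particular, as $\lambda\to\infty$,*
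$$F_\lambda^\star=\lambda r_0+\Theta\big(\lambda^{\chi/(\chi+1)}\big),\qquad f(K_\lambda)=\Theta\big(\lambda^{\chi/(\chi+1)}\big).$$
*For all large $\lambda$ and every minimizer $K_\lambda$, the orientation $N=N(K_\lambda)$ is acyclic, its layers form an optimal coloring of $G$, and*
$$\|K_\lambda-K_N\|_F^2=O\big(\lambda^{-1/(\chi+1)}\big).$$

For bounded $\chi$, the constants are polynomial. This has the following consequence.

**Corollary 1.** *Let $A=1.1I+0.1G$ with $G$ 4-regular, $Q=\Sigma_0=I$, $R=1000I$ and $\alpha=1/(200n)$. Deciding whether $F_\lambda^\star$ is at most a given rational number is NP-hard, even when $\lambda$ is bounded by a polynomial in $n$.*

### 2.4 Analysis of the local minimizers

The next result does not need Assumption A.

**Theorem 2.** *Fix any graph and any $a,b,\alpha>0$. For all large $\lambda$, each acyclic orientation $N$ has an associated local minimizer $K_{N,\lambda}$ of $F_\lambda$, with $K_{N,\lambda}\to K_N$. With $h=h(N)$,*
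$$f(K_{N,\lambda})=\Theta\big(\lambda^{h/(h+1)}\big),\qquad F_\lambda(K_{N,\lambda})=\lambda r_0+\Theta\big(\lambda^{h/(h+1)}\big).$$
*If $h>\chi$, then $K_{N,\lambda}$ is not a global minimizer for large $\lambda$.*

Thus the question of Park et al. on uniqueness of the stationary point has a negative answer on their own plant, with a strongly convex regularizer.

## 3. Toward the Pure Ridge and Lasso Penalties

### 3.1 Both terms of the elastic net matter

Let $\kappa$ be the least $k$ such that $\mathbb R^n$ is an orthogonal sum of $k$ subspaces on each of which $x^TGx$ vanishes. Color classes give such a decomposition, so $\kappa\le\chi$. The number $\kappa$ depends only on the spectrum of $G$. Decompositions with zero diagonal blocks are the usual route to spectral bounds on $\chi$ (see Nikiforov, 2007).

**Proposition 2.** *If $2aI+bG\succeq0$ and $\alpha=0$, the trade-off has a pole of order $\kappa$.*

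The order therefore changes from $\kappa$ to $\chi$ as soon as $\alpha$ becomes positive. In the other direction, the range $\alpha=O(b/m)$ in Theorem 1 cannot be enlarged.

**Proposition 3.** *Let $G$ be a star with $m\ge7$ edges, let $a,b>0$, and let $\alpha>18b/(m-1)$. Then some stable gain has $e(K)<0$, and $K_\lambda$ stays bounded away from every $K_N$ as $\lambda\to\infty$.*

### 3.2 Lasso on positive systems

The gain constructed for Proposition 3 reverses the sign of a link. Suppose instead that the closed loop must stay entrywise nonnegative, as in population or compartmental models. Then the pure lasso also selects a coloring. In this setting the link weights are arbitrary and no spectral condition is needed.

**Theorem 3.** *Let $A$ be symmetric and entrywise nonnegative, with $A_{ii}>1$ for all $i$ and with off-diagonal support $G$. Let*
$$r(K)=\begin{cases}\|K\|_1&\text{if }A+K\ge0\text{ entrywise},\\+\infty&\text{otherwise},\end{cases}\qquad r_0=\operatorname{Tr}(A-I)+\sum_{i<j}A_{ij}.$$

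1. *The trade-off has a pole of order $2\chi-1$. Hence $f(K_\lambda)=\Theta(\lambda^{1-1/(2\chi)})$.*
2. *Suppose that $G$ has maximum degree $d$, and that the nonzero entries of $A$ and the eigenvalues of $Q,R,\Sigma_0$ lie in $[1/\beta,\beta]$. For $\lambda\ge1$, order the vertices by decreasing value of $v=(I-A-K_\lambda)^{-1}\mathbf 1$, and orient the edges along this order. One can delete at most*
$$C(d,\beta)\,n\,\lambda^{-1/(2\chi(\chi+1))}$$
*vertices so that the remaining orientation has at most $\chi$ layers.*

**Remark.** The constant in part 2 does not depend on $n$. At a fixed large weight, the optimal policy colors 99% of the vertices with $\chi$ colors, however large the network is.

## 4. Examples

The examples below are consequences of the theorems, not simulations. We take $a=b=0.1$ and, unless stated otherwise, $0<\alpha\le1/(100m)$.

**The chain.** All $2^{n-1}$ orientations of the path are acyclic, so each carries a local minimizer. Only the two alternating orientations have height two. The optimal gain thus approaches a pattern in which every second node cancels its neighbors, while the other nodes use only their own state. Its LQR cost is $\Theta(\lambda^{2/3})$. At least $2^{n-1}-2$ local minimizers are not global, and their costs range up to $\Theta(\lambda^{n/(n+1)})$.

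**Rings.** The optimal LQR cost is $\Theta(\lambda^{2/3})$ on an even ring and $\Theta(\lambda^{3/4})$ on an odd ring.

**Ridge versus elastic net.** Let $G$ be the disjoint union of a 4-clique and a 4-cycle, so $\chi=4$. Its spectrum splits into the zero-sum groups $\{3,-2,-1\}$, $\{2,-1,-1\}$ and $\{0,0\}$. A traceless symmetric matrix has zero diagonal in some orthonormal basis, so $\kappa\le3$. The two penalties therefore give different exponents.

**Initialization of S-PI.** S-PI produces stable iterates
$$K^{i+1}=\operatorname{prox}_{\eta_i\lambda r}\big(K^i-\eta_i\nabla f(K^i)\big).$$
Park et al. start it from the Riccati gain. In exact arithmetic, this start prevents the symmetry breaking that Theorem 1 requires.

**Proposition 4.** *Let $Q,R,\Sigma_0$ be multiples of $I$, and let $K^0$ be the Riccati gain. The following hold for any stepsizes that keep the iterates stable.*

1. *Suppose that Assumption A holds and an automorphism of $G$ exchanges the ends of an edge, as on a chain with $n$ even. Then $\inf_iF_\lambda(K^i)-F_\lambda^\star\ge\lambda\alpha b/20-o(\lambda)$.*
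2. *On the complete graph with $a=b$, for every $\alpha\ge0$ and also for the unconstrained lasso,*
$$\liminf_{\lambda\to\infty}\ \frac{\inf_iF_\lambda(K^i)}{F_\lambda^\star}\ge\frac{2n}{n+1}.$$

## 5. Conclusion and Discussion

In the regimes studied here, heavy regularization acts in two stages. The penalty forces the closed loop toward an acyclic orientation. The LQR cost then selects an orientation with the fewest layers, which is an optimal coloring. The other acyclic orientations survive as local minimizers of the elastic-net problem, so convergence of S-PI to a stationary point does not imply optimality.

Theorem 1 uses equal link weights and a small lasso share, and Theorem 3 uses positivity. We have not determined the global minimizers for the unconstrained lasso, even on the chain. The star in Appendix B.2 shows that they need not approach orientations on general graphs. It also remains to find the leading constants, which would say which of the optimal colorings is selected.

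## A. Proofs for the Elastic Net

### A.1 Proof of Lemma 1

Take $\varepsilon=\lambda^{-1/(k+1)}\le1/C$. The upper bound follows from $F_\lambda^\star-\lambda r_0\le\varphi(\varepsilon)+\lambda\varepsilon$. For the lower bound, a stable gain has either $\lambda e(K)>\lambda\varepsilon$ or $f(K)\ge\varphi(\varepsilon)$, and both $e(K)$ and $f(K)$ are positive.

The upper bound gives $f(K_\lambda)\le(C+1)\varepsilon^{-k}$ and $e(K_\lambda)\le(C+1)\varepsilon$. The latter implies $f(K_\lambda)\ge\varphi((C+1)\varepsilon)$, which is of order $\varepsilon^{-k}$. ∎

### A.2 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $M=I+X$ and $P=\sum_t(M^t)^TM^t$. Then $P-M^TPM=I$ and $\|P\|\le g(M)$. The matrix $T=P^{1/2}MP^{-1/2}$ satisfies $T^TT=I-P^{-1}$ and $\operatorname{Tr}T=n-\tau$. Expanding $\|T-I\|_F^2$ gives the identity
$$\|T-I\|_F^2+\operatorname{Tr}P^{-1}=2\tau.$$
In particular $\tau>0$. Since $X^{k-1}=P^{-1/2}(T-I)^{k-1}P^{1/2}$, we obtain
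$$\|X^{k-1}\|^2\le\|P^{-1}\|\,\|T-I\|^{2(k-1)}\,\|P\|\le(2\tau)^kg(M).\qquad∎$$

**Proof of Lemma 3.** For $0\le j<k$, let $V_j$ be the orthogonal complement of $\ker Y^j$ in $\ker Y^{j+1}$. These spaces decompose $\mathbb R^n$ orthogonally. We can write $Y=\sum_{\ell\ge1}Y_\ell$, where $Y_\ell$ maps each $V_j$ into $V_{j-\ell}$.

Set $Z=Y_1^T+cI$ and $M=I+Y-\delta Z$. Let $\omega=\sqrt\delta$, and let $D$ act as $\omega^j$ on $V_j$. Then $D^{-1}Y_\ell D=\omega^\ell Y_\ell$ and $D^{-1}Y_1^TD=\omega^{-1}Y_1^T$. Hence
$$D^{-1}MD=(1-c\delta)I+\omega S+\delta W,\qquad S=Y_1-Y_1^T,\quad W=\sum_{\ell\ge2}\omega^{\ell-2}Y_\ell.$$
Distinct blocks are Frobenius-orthogonal, so $\|S\|^2\le2y^2$ and $\|W\|\le y$. Since $S$ is skew-symmetric and $1-c\delta\ge1/2$,
$$\|D^{-1}MD\|\le\sqrt{(1-c\delta)^2+2y^2\delta}+y\delta\le1-c\delta+2y^2\delta+y\delta=1-\delta.$$
Therefore $\|M^t\|_F^2\le n\delta^{-(k-1)}(1-\delta)^{2t}$. Summing over $t$ proves the lemma. ∎

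### A.3 Expansion of the penalty

**The ridge term.** Put $H=(X+X^T)/2$ and $\Delta=H-bG/2$. We have $K=X-aI-bG$ and $\|X\|_F^2=2\|H\|_F^2-\operatorname{Tr}X^2$. Using $\operatorname{Tr}G=0$ and $\|G\|_F^2=2m$, we get for every $K$
$$\|K\|_F^2=na^2+mb^2+2a\tau+2\|\Delta\|_F^2-\operatorname{Tr}X^2.\tag{4}$$

Now let $K$ be stable, and let $\mu_i$ be the eigenvalues of $X$. The numbers $t_i=-\operatorname{Re}\mu_i$ are positive and sum to $\tau$. Thus
$$\operatorname{Tr}X^2=\sum_i\operatorname{Re}(\mu_i^2)\le\sum_it_i^2\le\tau^2.\tag{5}$$

Suppose in addition that $2aI+bG\succeq0$. Take a unitary Schur basis $(u_i)$ of $X$, and put $d_i=u_i^*\Delta u_i$. Then $\sum_id_i^2\le\|\Delta\|_F^2$ and
$$t_i=-u_i^*Hu_i\le a+|d_i|.$$
We claim that $t_i^2\le\frac43(at_i+d_i^2)$. This is clear if $t_i\le a$. Otherwise $d_i^2\ge(t_i-a)^2$, and
$$\tfrac43\big(at_i+(t_i-a)^2\big)-t_i^2=\tfrac13(t_i-2a)^2\ge0.$$
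Summing over $i$ and substituting in (4) yields
$$\|K\|_F^2-na^2-mb^2\ge\tfrac23\big(a\tau+\|\Delta\|_F^2\big).\tag{6}$$

**The lasso term.** For each unordered pair $\{i,j\}$ of distinct vertices, denote the numbers $-K_{ij},-K_{ji}$ by $p\ge q$. Define
$$s_{ij}=|p|+|q|-G_{ij}(p+q)\ge0,\qquad s=\sum_{\rm pairs}s_{ij},\qquad\Pi_\pm=\sum_{\rm pairs}\max(\pm pq,0).$$
On an edge, $2\Delta_{ij}=b-p-q$. Set
$$w=\sum_{\rm edges}(b-p-q)=\langle G,\Delta\rangle.$$
Since $\sum_i|K_{ii}|\ge-\operatorname{Tr}K=na+\tau$,
$$\|K\|_1-na-mb\ge\tau+s-w.\tag{7}$$
Finally, $X_{ij}X_{ji}$ equals $b(b-p-q)+pq$ on an edge and $pq$ on a non-edge. Hence
$$\operatorname{Tr}X^2=\sum_iX_{ii}^2+2bw+2\Pi_+-2\Pi_-.\tag{8}$$

### A.4 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** We first show that $\Pi_-\le3bs/4$. Suppose $q<0<p$. On an edge, $s_{ij}=2|q|$, and $p\le 3b/2$ gives $|pq|\le\frac{3b}4s_{ij}$. On a non-edge, $|pq|\le\frac{3b}2\min(|p|,|q|)\le\frac{3b}4s_{ij}$.

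By (5), $\operatorname{Tr}X^2\le\min(a,b)\tau$. Equation (8) then gives
$$w\le\tau/2+3s/4-\Pi_+/b.$$
Combining this with (4) and (7), we obtain
$$e(K)\ge a\tau+2\|\Delta\|_F^2+\alpha\big(s/4+\Pi_+/b\big).\tag{9}$$
This proves the first claim.

For the second, we bound the contributions to $\|X-bN(K)\|_F^2$.

- A diagonal entry contributes $\Delta_{ii}^2$.
- A non-edge contributes $p^2+q^2\le\frac{3b}2s_{ij}$.
- An edge contributes $(b-p)^2+q^2=(q+2\Delta_{ij})^2+q^2\le8\Delta_{ij}^2+3q^2$. Here $q^2\le pq$ if $q\ge0$, and $q^2\le\frac{3b}4s_{ij}$ if $q<0$.

The total is at most $4\|\Delta\|_F^2+3\Pi_++\frac{9b}4s$. By (9), this is at most $\gamma e(K)$. ∎

**Proof of Lemma 5.** By Cauchy–Schwarz and the bound on $\alpha$,
$$\alpha w\le\alpha\sqrt{2m}\,\|\Delta\|_F\le\tfrac13\|\Delta\|_F^2+\tfrac32\alpha^2m\le\tfrac13\|\Delta\|_F^2+\tfrac3{20}\alpha b.$$
With (6) and (7), this gives
$$\tfrac13\|\Delta\|_F^2+\alpha(\tau+s)\le e(K)+\tfrac3{20}\alpha b\le\alpha b/5.$$
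Hence $\tau,s\le b/5$. The principal minor of $2aI+bG$ at an edge shows that $a\ge b/2$, so $\tau\le\min(a,b)$.

For $i\ne j$ we have $4\Delta_{ij}^2\le2\|\Delta\|_F^2\le6\alpha b/5\le0.12\,b^2$. Thus $2|\Delta_{ij}|\le0.35\,b$. On a non-edge, $|p|,|q|\le s\le b/5$. On an edge, $q\ge-s/2$, and so
$$-0.1\,b\le q\le p=b-q-2\Delta_{ij}\le1.45\,b.$$
Therefore $K\in\mathcal U$. ∎

### A.5 Proof of Proposition 1

*Part 1.* Apply Lemma 3 to $Y=bN$, for which $y=b\sqrt m$. On the unit Frobenius ball around $K_N$, the penalty is Lipschitz with constant $\Lambda=2\|K_N\|_F+2+\alpha n$. Take
$$\delta=\frac{\varepsilon}{2\Lambda(y+c\sqrt n)}\le\frac1{2c},\qquad K=K_N-\delta Z.$$
Then $\|K-K_N\|_F\le\varepsilon/\Lambda$, so $e(K)\le\varepsilon$. By (1),
$$f(K)\le\|\Sigma_0\|\big(\|Q\|+\|R\|(\|K_N\|_F+1)^2\big)\,n\delta^{-k}.$$

*Part 2.* Let $N=N(K)$. The matrix $N^{k-1}$ is nonzero and has integer entries, so its norm is at least one. Choose $C_k\ge4\gamma k^2n^{2k-4}/b^2$. Lemma 4 then gives
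$$\|X-bN\|\le\sqrt{\gamma\varepsilon}\le\frac b{2kn^{k-2}}.$$
Since $\|N\|\le n-1$, both $X$ and $bN$ have norm at most $bn$. By telescoping,
$$\|X^{k-1}-(bN)^{k-1}\|\le(k-1)(bn)^{k-2}\|X-bN\|\le b^{k-1}/2.$$
Thus $\|X^{k-1}\|\ge b^{k-1}/2$. Also $\tau\le\varepsilon/a$ by Lemma 4. Lemma 2 and (1) now give
$$f(K)\ge\tfrac14\sigma_{\min}(Q)\,\sigma_{\min}(\Sigma_0)\,b^{2k-2}\Big(\frac a{2\varepsilon}\Big)^k.$$
All the displayed constants have the stated polynomial bounds. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** A stable gain with $e(K)\le\alpha b/20$ lies in $\mathcal U$ by Lemma 5, and then $e(K)\ge a\tau>0$ by Lemma 4. So $e$ is positive at every stable gain.

Let $C=\max(C_\chi,20/(\alpha b))$ and $0<\varepsilon\le1/C$. By (2), some orientation has height $\chi$. Part 1 of Proposition 1 therefore gives $\varphi(\varepsilon)\le C\varepsilon^{-\chi}$. Also by (2), every orientation has height at least $\chi$. Lemma 5 and part 2 therefore give $\varphi(\varepsilon)\ge\varepsilon^{-\chi}/C$. The pole has order $\chi$, and Lemma 1 gives the two growth rates.

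Lemma 1 also gives $e(K_\lambda)=O(\lambda^{-1/(\chi+1)})$. Hence $K_\lambda\in\mathcal U$ for large $\lambda$, and Lemma 4 gives the distance bound.

Suppose $h(N(K_\lambda))\ge\chi+1$, which includes the cyclic case. Part 2 of Proposition 1 with $k=\chi+1$ then bounds $f(K_\lambda)$ below by a positive constant times $\lambda$. For large $\lambda$ this contradicts $f(K_\lambda)=O(\lambda^{\chi/(\chi+1)})$. So the height equals $\chi$. ∎

**Proof of Corollary 1.** A cubic graph has chromatic index 3 or 4 (Vizing, 1964), and deciding which is NP-complete (Holyer, 1981). Its line graph $G$ is 4-regular, has $m=2n$ edges, and has no eigenvalue below $-2$. So Assumption A holds, and $\chi\in\{3,4\}$ is the chromatic index of the cubic graph.

By Proposition 1, the constant in the preceding proof can be taken to be $C=n^{c_0}$ in both cases, for an absolute integer $c_0$. Put $t=C(C+1)+1$ and $\lambda=t^{20}$. By Lemma 1,
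$$\chi=3\ \Rightarrow\ F_\lambda^\star-\lambda r_0\le(C+1)t^{15},\qquad\chi=4\ \Rightarrow\ F_\lambda^\star-\lambda r_0\ge t^{16}/C>(C+1)t^{15}.\qquad∎$$

### A.7 Proof of Theorem 2

Let $\mathcal B$ be the closed Frobenius ball of radius $\min(a,b)/(4\sqrt n)$ around $K_N$. Every stable $K\in\mathcal B$ lies in $\mathcal U$ and has $N(K)=N$. By lower semicontinuity, $F_\lambda$ has a minimizer $K_{N,\lambda}$ on $\mathcal B$.

For large $\lambda$, part 1 of Proposition 1 with $\varepsilon=\lambda^{-1/(h+1)}$ gives
$$f(K_{N,\lambda})+\lambda e(K_{N,\lambda})\le(C_h+1)\lambda^{h/(h+1)}.$$
In particular $K_{N,\lambda}$ is stable, and both terms on the left are positive. Hence $e(K_{N,\lambda})\le(C_h+1)\varepsilon$, and Lemma 4 gives $K_{N,\lambda}\to K_N$. The minimizer is therefore eventually interior to $\mathcal B$, so it is a local minimizer of $F_\lambda$.

Part 2 of Proposition 1 with $k=h$ gives the matching lower bound on $f(K_{N,\lambda})$. If $h>\chi$, the local minimizer of an orientation of height $\chi$ has a smaller objective for large $\lambda$. ∎

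## B. Proofs for the Ridge and Lasso Penalties

### B.1 Proof of Proposition 2

Take a decomposition into $\kappa$ subspaces as in the definition of $\kappa$. The diagonal blocks of $G$ vanish in this decomposition. Let $Y$ be the part of $bG$ above the block diagonal. Then $Y^\kappa=0$ and $Y+Y^T=bG$, so (4) shows that the gain $I+Y-A$ has penalty $r_0$. Lemma 3, applied as in Appendix A.5, gives $\varphi(\varepsilon)=O(\varepsilon^{-\kappa})$.

By (6), every stable gain satisfies $e(K)\ge\frac23(a\tau+\|\Delta\|_F^2)>0$. Consider a sequence of stable gains with $e\to0$. It is bounded. Any limit point $Y$ of the corresponding matrices $X$ satisfies
$$Y+Y^T=bG,\qquad\operatorname{Tr}Y=0,\qquad\rho(I+Y)\le1.$$
The last two conditions force all eigenvalues of $Y$ to vanish.

If $Y^k=0$, the $k$ spaces $V_j$ from the proof of Lemma 3 satisfy $b\,x^TGx=2x^TYx=0$ for $x\in V_j$. Hence $k\ge\kappa$, that is, $Y^{\kappa-1}\ne0$. It follows that $\|X^{\kappa-1}\|$ is bounded away from zero over stable gains with small excess. Lemma 2 and $\tau\le3e(K)/(2a)$ give the lower bound. ∎

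### B.2 Proof of Proposition 3

Label the center $0$ and the leaves $1,\dots,m$. Define $X$ by
$$X_{0j}=b,\quad X_{j0}=\frac{6b}{m-1}\quad(1\le j<m),\qquad X_{0m}=3b,\quad X_{m0}=-2b,$$
with all other entries zero. Its characteristic polynomial is $z^{m-1}\big(z^2-\sum_jX_{0j}X_{j0}\big)=z^{m+1}$. For $K=X-aI-bG$, direct calculation gives
$$\|K\|_F^2=na^2+mb^2+\frac{36b^2}{m-1},\qquad\|K\|_1=na+(m-2)b.$$
Thus $e(K)=36b^2/(m-1)-2\alpha b<0$. For small $\delta>0$, the gain $K-\delta I$ is stable and still has negative excess. Comparing $K_\lambda$ with this fixed gain shows that $\limsup_{\lambda\to\infty}e(K_\lambda)<0$, whereas $e(K_N)=0$ for all $N$. The same comparison applies to the unconstrained lasso. ∎

### B.3 Proof of Theorem 3

Choose $d,\beta$ as in part 2. In this proof, $c$, $C$ and $\varepsilon_0$ denote positive constants that depend only on $d$ and $\beta$. Recall that $\chi\le d+1$.

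**Upper bound.** Take an orientation $N$ of height $\chi$, and set $Y_{ij}=N_{ij}A_{ij}$. For $0<\delta\le1/2$, let $M=(1-\delta)I+Y$ and $K=M-A$. Since $Y^\chi=0$ and $\|Y\|\le d\beta$,
$$\|M^t\|\le\sum_{j<\chi}\binom tj(1-\delta)^{t-j}(d\beta)^j.$$
With (1), this gives
$$e(K)=n\delta,\qquad f(K)\le Cn\delta^{-(2\chi-1)}.\tag{10}$$

**Decomposition of the excess.** Now let $K$ be any stable gain with $M=A+K\ge0$. The vector $v=(I-M)^{-1}\mathbf 1\ge\mathbf 1$ is the standard stability certificate of a positive system. It satisfies
$$1-M_{ii}=\frac1{v_i}+\sum_{j\ne i}M_{ij}\frac{v_j}{v_i}.\tag{11}$$
Order the vertices by decreasing $v$, and orient $G$ accordingly. For $i$ preceding $j$, put $\theta=v_j/v_i\le1$, $x=M_{ij}$ and $y=M_{ji}$, and define
$$e_{ij}=e_{ji}=\theta x+y/\theta+|x-A_{ij}|+|y-A_{ij}|-A_{ij}.$$
Since $M_{ii}<1<A_{ii}$, summing (11) over $i$ gives
$$e(K)=\sum_i\frac1{v_i}+\sum_{\rm pairs}e_{ij}.$$
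The inequalities $\theta x\ge\theta A_{ij}-\theta|x-A_{ij}|$ and $|y-A_{ij}|\ge A_{ij}-y$ imply
$$e_{ij}\ge\theta A_{ij}+(1-\theta)\big(|x-A_{ij}|+y/\theta\big)\ge0.$$
In particular $e(K)>0$.

Suppose that an edge has $e_{ij}\le1/(4\beta)$. Then $\theta\le1/4$, so $\theta A_{ij}+|x-A_{ij}|+y/\theta\le2e_{ij}$. Consequently,
$$x\ge\frac1{2\beta},\qquad\theta x+y/\theta\le2e_{ij}.\tag{12}$$
The second inequality also holds for every non-edge, by the definition of $e_{ij}$.

**Cost of a path.** Let $\pi$ be a directed path from $i_1$ to $i_k$ with $k$ vertices, where $2\le k\le d+2$. Set
$$e_\pi=\sum_{i\in\pi}\Big(\frac1{v_i}+\sum_{j\ne i}e_{ij}\Big).$$
Suppose that $e_\pi\le\varepsilon\le\varepsilon_0:=\min\big(\frac1{4\beta},\frac1{d+2}\big)$. By (11) and (12), each vertex of $\pi$ has $M_{ii}\ge1-2\varepsilon$, and each arc of $\pi$ has $M_{ij}\ge1/(2\beta)$. Count the walks that follow $\pi$ and otherwise wait in place. Since $M\ge0$,
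$$(M^t)_{i_1i_k}\ge\binom t{k-1}(2\beta)^{-(k-1)}(1-2\varepsilon)^t.$$
Squaring and summing over $1/\varepsilon\le t\le2/\varepsilon$ gives
$$\sum_{t\ge0}\big((M^t)_{i_1i_k}\big)^2\ge c\,\varepsilon^{-(2k-1)}.\tag{13}$$

**Part 1.** By (2), the orientation contains a path with $\chi$ vertices, and this path has $e_\pi\le2e(K)$. Equations (13) and (1) give the lower bound on $\varphi$. Equation (10) gives the upper bound. The growth rate follows from Lemma 1.

**Part 2.** Taking $\delta=\frac12\lambda^{-1/(2\chi)}$ in (10) gives
$$f(K_\lambda)+\lambda e(K_\lambda)\le Cn\lambda^{1-1/(2\chi)}.$$
In the orientation defined by $K_\lambda$, choose a maximal family of vertex-disjoint directed paths with $\chi+1$ vertices each. Let $L$ be its size. Disjointness gives $\sum_\pi e_\pi\le2e(K_\lambda)$.

Put $\varepsilon=\varepsilon_0\lambda^{-1/(2\chi+2)}$. Each path either has $e_\pi>\varepsilon$ or, by (13), contributes at least $c\,\varepsilon^{-(2\chi+1)}$ to $g(M)$. Distinct paths contribute through distinct matrix entries. Therefore
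$$f(K_\lambda)+\lambda e(K_\lambda)\ge cL\lambda^{1-1/(2\chi+2)}.$$
Comparing the two bounds gives $L\le Cn\lambda^{-1/(2\chi(\chi+1))}$. Delete the $(\chi+1)L$ vertices on these paths. By maximality, no directed path with $\chi+1$ vertices remains. ∎

## C. Proof for the Initialization of S-PI

**Proof of Proposition 4.** Both $f$ and $r$ are invariant under conjugation by the permutation matrix of an automorphism of $G$. The Riccati gain is the unique minimizer of $f$, so it is fixed by this conjugation. The gradient and the proximal map commute with the conjugation. Hence every iterate is fixed by it too.

*Part 1.* On the exchanged edge $\{j,l\}$, each iterate has $K^i_{jl}=K^i_{lj}$. Therefore $\|K^i-K_N\|_F^2\ge b^2/2$ for every orientation $N$. If $e(K^i)\le\alpha b/20$, Lemmas 5 and 4 would give
$$\|K^i-K_{N(K^i)}\|_F^2\le\frac{9b}\alpha\cdot\frac{\alpha b}{20}<\frac{b^2}2,$$
a contradiction. So $e(K^i)>\alpha b/20$ for all $i$. The claim follows because $F_\lambda^\star=\lambda r_0+o(\lambda)$ by Theorem 1.

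*Part 2.* Here $A=I+bJ$, where $J$ is the all-ones matrix. Every iterate is symmetric and stable, so $-K^i\succ bJ$. Thus $\langle-K^i,J\rangle>bn^2$, which implies
$$\|K^i\|_1>bn^2,\qquad\|K^i\|_F^2>b^2n^2.$$
For an acyclic orientation $N$, the gain $K_N$ is a limit of stable gains, so $\limsup_{\lambda\to\infty}F_\lambda^\star/\lambda\le r(K_N)$. It has $n(n+1)/2$ nonzero entries, all equal to $-b$. For each of the stated penalties, $r(K^i)/r(K_N)$ therefore exceeds $2n/(n+1)$. ∎
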